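# Multiple Quantum Hypothesis Testing with Classes: Optimal Pairwise Weights and Improved Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the one-shot pairwise bound of Cheng and Liu to the setting where the hypotheses are partitioned into classes and only the class must be identified. The bound is a dimension-free weighted sum of binary errors. For every partition and every prescribed matrix of positive binary errors, it gives the worst possible classification error up to a universal factor. For two classes, we find the exact optimal bound in terms of the total binary error across and within classes. For many copies, we obtain an exponent of at least $\frac12(C_\times+C_{\min})$, where $C_\times$ is the least Chernoff distance across classes and $C_{\min}$ is the multiple Chernoff distance. These two numbers guarantee no larger exponent. Finally, in the original setting of singleton classes, we lower the constant in the Nussbaum–Szkoła pairwise bound from $4$ to $3$.

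## 1. Introduction

A quantum system is in the state $\rho_i$ with probability $p_i$, for $1\le i\le M$. Write $A_i=p_i\rho_i$, and let $\operatorname{Err}^\star(A_1,\dots,A_M)$ be the least probability of misidentifying $i$. Audenaert and Mosonyi [1] conjectured that this quantity is controlled by the sum of the binary errors. Li [2] proved a version with a state-dependent prefactor, which determines the error exponent in finite dimension. Cheng and Liu [3, Theorem 3.1] then showed that, on any separable Hilbert space,

$$
\operatorname{Err}^\star(A_1,\dots,A_M)\le 4\sum_{i<j}\operatorname{Err}^\star(P^{ij},Q^{ij})\le 8\sum_{i<j}\operatorname{Err}^\star(A_i,A_j), \tag{1.1}
$$

where $(P^{ij},Q^{ij})$ are the Nussbaum–Szkoła distributions of $(A_i,A_j)$. Lee and Lami [4] replaced $8$ by the optimal universal constant $4$ and showed that the pretty good measurement attains it. Their estimate leaves the first constant in (1.1) at $4$.

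Often one needs only a function of $i$, such as one bit of a message. Let $\mathcal P$ be a partition of $\{1,\dots,M\}$ into at least two classes. For distinct indices, write $i\sim j$ if they share a class and $i\nsim j$ otherwise. Let $\operatorname{Err}^\star_{\mathcal P}$ be the least probability of naming the wrong class, and put

$$
\mathcal E_\times=\sum_{i<j,\ i\nsim j}\operatorname{Err}^\star(A_i,A_j),\qquad 
\mathcal E_\circ=\sum_{i<j,\ i\sim j}\operatorname{Err}^\star(A_i,A_j).
$$

For commuting states, maximum likelihood gives $\operatorname{Err}^\star_{\mathcal P}\le\mathcal E_\times$. The quantum analogue fails even at the level of exponents: Mosonyi, Szilágyi and Weiner [5] disproved it, refuting another conjecture of [1]. Further converse bounds appear in [6], and regularized expressions for composite exponents in [7].

Two kinds of pairwise upper bounds are available. Identifying the state costs at most $4(\mathcal E_\times+\mathcal E_\circ)$ by [4], which yields the exponent $C_{\min}$. Fidelity estimates involve square roots of the binary errors and guarantee $C_\times/2$ [1, Section 4]. This leaves the following question.

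> **(Q)** How small must the classification error be, given the binary errors of the individual states?

Our first result answers (Q) up to a universal factor. For $\theta\in(0,1]^M$, define

$$
w_{ij}(\theta)=\begin{cases}\dfrac1{\min(\theta_i,\theta_j)},& i\nsim j,\\[3mm] \dfrac{\max(\theta_i,\theta_j)^2}{2\min(\theta_i,\theta_j)},& i\sim j.\end{cases} \tag{1.2}
$$

Theorem 3.1 gives

$$
\boxed{\ \operatorname{Err}^\star_{\mathcal P}\le 4\inf_\theta\sum_{i<j}w_{ij}(\theta)\operatorname{Err}^\star(A_i,A_j)\le 4\sqrt{(\mathcal E_\times+\mathcal E_\circ)^2-\mathcal E_\circ^2}.\ } \tag{1.3}
$$

For singleton classes, this is the sharp bound of [4] on the optimal error. For arbitrary classes, Theorem 3.3 shows that the middle expression is within a factor $24$ of the best bound that depends only on the binary errors.

Our second result improves the first inequality of (1.1) in its original setting (Theorem 4.1):

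$$
\boxed{\ \operatorname{Err}^\star(A_1,\dots,A_M)\le 3\sum_{i<j}\operatorname{Err}^\star(P^{ij},Q^{ij}).\ }
$$

Our third result concerns two classes, and is sharp for every ratio $\mathcal E_\circ/\mathcal E_\times$ (Theorem 5.1):

$$
\boxed{\ \operatorname{Err}^\star_{\mathcal P}\le 2\mathcal E_\times+2\sqrt{\mathcal E_\times\mathcal E_\circ}.\ }
$$

For $n$ copies, (1.3) leads to the bound $4(M-1)e^{-nE}$, where $E$ is the length of a shortest discounted walk in the matrix of Chernoff distances (Theorem 6.1). We have $E\ge\frac12(C_\times+C_{\min})$, which exceeds both $C_{\min}$ and $C_\times/2$ whenever $0<C_{\min}<C_\times<\infty$.

Section 2 sets up the tools. Section 3 proves the weighted bound and its optimality. Sections 4 and 5 treat singleton classes and two classes, and Section 6 treats many copies.

## 2. Notation and Preliminaries

The $A_i$ are positive trace-class operators on a separable Hilbert space $\mathcal H$, with no normalization imposed. Define

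$$
\operatorname{Err}^\star_{\mathcal P}=\operatorname{Err}^\star_{\mathcal P}(A_1,\dots,A_M)=\inf_{\text{POVM }\{\Lambda_c\}}\ \sum_{c\in\mathcal P}\sum_{i\in c}\operatorname{Tr}[A_i(\mathbf 1-\Lambda_c)].
$$

We omit $\mathcal P$ when all classes are singletons. Allowing $\sum_c\Lambda_c\le\mathbf 1$ does not change the infimum. The error is positively homogeneous, additive under direct sums, and continuous in trace norm. For two hypotheses it is attained by a projection, and

$$
\operatorname{Err}^\star(A,B)=\operatorname{Tr}A-\operatorname{Tr}(A-B)_+
$$

by the Holevo–Helstrom theorem. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Definition 2.1.** Expand $A=\sum_k a_k|u_k\rangle\langle u_k|$ and $B=\sum_l b_l|v_l\rangle\langle v_l|$ in complete orthonormal eigenbases, and put $g_{lk}=\langle v_l|u_k\rangle$. The Nussbaum–Szkoła distributions [8] are $P(k,l)=a_k|g_{lk}|^2$ and $Q(k,l)=b_l|g_{lk}|^2$. We use

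$$
\operatorname{Err}^\star(P,Q)=\sum_{k,l}\min(a_k,b_l)|g_{lk}|^2,\qquad h(A,B)=\sum_{k,l}\frac{a_kb_l}{a_k+b_l}|g_{lk}|^2,
$$

with $0/0=0$. In the notation of [3], $h=\frac12\mathrm{HM}_{1/2}$.

**Fact 2.2** ([3, Appendices B and C]). *With the infimum taken over bounded operators,*

$$
h(A,B)=\inf_T\left\{\operatorname{Tr}[AT^\dagger T]+\operatorname{Tr}[B(\mathbf 1-T)(\mathbf 1-T)^\dagger]\right\}\le\operatorname{Err}^\star(A,B).
$$

*Moreover, $h(A,B)\le\operatorname{Err}^\star(P,Q)\le\operatorname{Tr}[A^{1-s}B^s]$ for $0<s<1$.*

*Proof.* In terms of $t_{lk}=\langle v_l|T|u_k\rangle$, the objective is $\sum_{k,l}(a_k|t_{lk}|^2+b_l|g_{lk}-t_{lk}|^2)$. Termwise minimization gives $h(A,B)$. Finite truncations of the minimizing array approach this value, because $\sum_{k,l}b_l|g_{lk}|^2<\infty$. Choosing $T$ to be a Helstrom projection proves the first inequality. The other two hold termwise. ∎

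Our measurements come from a form of the Cayley transform, the standard correspondence between accretive operators and contractions.

**Lemma 2.3.** *Let $\Psi:\mathcal K\to\mathcal H$ and $D,X:\mathcal K\to\mathcal K$ be bounded. Suppose that $D\ge\delta\mathbf 1$ for some $\delta>0$ and that $\Psi^\dagger\Psi=D+X+X^\dagger$. Then $N=D+X^\dagger$ is invertible, and $V=N^{-1}\Psi^\dagger$ satisfies*

$$
V^\dagger DV+(\mathbf 1-\Psi V)^\dagger(\mathbf 1-\Psi V)=\mathbf 1. \tag{2.1}
$$

*Proof.* We have

$$
N+N^\dagger=D+\Psi^\dagger\Psi\ge\delta\mathbf 1. \tag{2.2}
$$

Both $N$ and $N^\dagger$ are therefore bounded below, so $N$ is invertible. Multiply the identity in (2.2) by $V^\dagger$ on the left and by $V$ on the right. This gives $V^\dagger\Psi^\dagger+\Psi V=V^\dagger DV+V^\dagger\Psi^\dagger\Psi V$, which is (2.1). ∎

## 3. Multiple Hypothesis Testing with Classes

**Theorem 3.1** (Weighted pairwise bound). *For all positive trace-class $A_1,\dots,A_M$, every partition $\mathcal P$, and every $\theta\in(0,1]^M$,*

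$$
\operatorname{Err}^\star_{\mathcal P}\le4\sum_{i<j}w_{ij}(\theta)\,h(A_i,A_j)\le4\sum_{i<j}w_{ij}(\theta)\operatorname{Err}^\star(A_i,A_j).
$$

*Moreover, (1.3) holds.*

**Remark 3.2** (Comparisons). Singleton classes and $\theta_i=1$ give $4\sum_{i<j}h(A_i,A_j)$. This special case is due to Lee and Lami [4], and it implies (1.1). Their simplex example shows that the constant $4$ cannot be lowered.

Applying [3] or [4] to the class sums $\sum_{i\in c}A_i$ leaves binary errors between mixtures. These mixtures are not tensor powers even when the individual states are. Theorem 3.1 involves only the individual states, and the optimization over $\theta$ is convex.

*Proof of Theorem 3.1.*

**Step 1: A regularized Gram operator.** Choose bounded operators $T_{ji}$ on $\mathcal H$, for $i\ne j$, such that $T_{ji}+T_{ij}^\dagger=\mathbf 1$. Let $\mathcal K=\mathcal H^{\oplus M}$ and $\Psi(x_1,\dots,x_M)=\sum_ix_i$, so that every block of $\Psi^\dagger\Psi$ is $\mathbf 1$. Let $\Pi_c$ project onto the coordinates in class $c$.

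Let $D$ have blocks $d_{ij}\mathbf 1$, where

$$
d_{ii}=1,\qquad d_{ij}=\sqrt{(1-\theta_i)(1-\theta_j)}\quad(i\sim j),\qquad d_{ij}=0\quad(i\nsim j).
$$

Then $D$ commutes with every $\Pi_c$. Put $\Theta=\bigoplus_i\theta_i\mathbf 1$. On each class, $D-\Theta$ is given by a positive semidefinite scalar matrix of rank at most one. Hence $D\ge\Theta$.

Define $X$ by $X_{ii}=0$ and $X_{ji}=(1-d_{ij})T_{ji}$. Then $\Psi^\dagger\Psi=D+X+X^\dagger$, and

$$
0\le1-d_{ij}\le\max(\theta_i,\theta_j)\qquad(i\sim j). \tag{3.1}
$$

**Step 2: The measurement.** Take $N$ and $V$ from Lemma 2.3, and set

$$
\Lambda_c=V^\dagger\Pi_cD\Pi_cV.
$$

By (2.1), these effects form a POVM together with $(\mathbf 1-\Psi V)^\dagger(\mathbf 1-\Psi V)$. We count this extra outcome as an error.

**Step 3: The error estimate.** Fix $i\in c$ and $x\in\mathcal H$. Let $\hat x\in\mathcal K$ have $x$ in coordinate $i$ and zero elsewhere. Since $\Psi^\dagger x=\Psi^\dagger\Psi\hat x=(N+X)\hat x$,

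$$
Vx=\hat x+\xi,\qquad \xi=N^{-1}X\hat x.
$$

Split $\xi$ into $\xi_\circ=\Pi_c\xi$ and $\xi_\times=\xi-\xi_\circ$. We have $(\mathbf 1-\Psi V)x=-\Psi\xi$ and $(\mathbf 1-\Pi_c)Vx=\xi_\times$. Thus (2.1) gives

$$
e:=\langle x,(\mathbf 1-\Lambda_c)x\rangle=\|\Psi\xi\|^2+\langle\xi_\times,D\xi_\times\rangle.
$$

By (2.2),

$$
e+\langle\xi_\circ,D\xi_\circ\rangle=\langle\xi,(N+N^\dagger)\xi\rangle=2\operatorname{Re}\langle\xi,X\hat x\rangle. \tag{3.2}
$$

Put

$$
s_\times=\sum_{j\nsim i}\frac{\|X_{ji}x\|^2}{\theta_j},\qquad s_\circ=\sum_{j\sim i}\frac{\|X_{ji}x\|^2}{\theta_j}.
$$

Young's inequality and $\Theta\le D$ yield

$$
\begin{aligned}
2\operatorname{Re}\langle\xi_\times,X\hat x\rangle&\le\tfrac12\langle\xi_\times,\Theta\xi_\times\rangle+2s_\times\le\tfrac12e+2s_\times,\\
2\operatorname{Re}\langle\xi_\circ,X\hat x\rangle&\le\langle\xi_\circ,D\xi_\circ\rangle+s_\circ.
\end{aligned}
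$$

Substituting into (3.2) and using (3.1), we obtain

$$
e\le4s_\times+2s_\circ\le4\sum_{j\ne i}w_{ij}(\theta)\|T_{ji}x\|^2.
$$

Sum over a spectral decomposition of $A_i$, and then over $i$:

$$
\operatorname{Err}^\star_{\mathcal P}\le4\sum_{i<j}w_{ij}(\theta)\left(\operatorname{Tr}[A_iT_{ji}^\dagger T_{ji}]+\operatorname{Tr}[A_jT_{ij}^\dagger T_{ij}]\right).
$$

Each pair can be optimized independently, so Fact 2.2 proves the weighted bound.

For the last inequality of (1.3), take $\theta_i=t$ for all $i$. The bound becomes $4\mathcal E_\times/t+2t\mathcal E_\circ$.

- If $\mathcal E_\circ\le2\mathcal E_\times$, take $t=1$. The square of the bound is at most $16\mathcal E_\times^2+24\mathcal E_\times\mathcal E_\circ$.
- Otherwise take $t=\sqrt{2\mathcal E_\times/\mathcal E_\circ}$, or let $t\to0$ if $\mathcal E_\times=0$. The square of the bound is $32\mathcal E_\times\mathcal E_\circ$.

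Both are at most $16(\mathcal E_\times^2+2\mathcal E_\times\mathcal E_\circ)$, as required. ∎

The weights (1.2) are forced, up to a constant. For a symmetric array $\epsilon=(\epsilon_{ij})_{i\neq j}$ of nonnegative numbers, define

$$
\mathcal W(\epsilon)=\sup\left\{\operatorname{Err}^\star_{\mathcal P}:\ \operatorname{Err}^\star(A_i,A_j)\le\epsilon_{ij}\text{ for all }i\ne j\right\},\qquad
\mathcal B(\epsilon)=\inf_\theta\sum_{i<j}w_{ij}(\theta)\epsilon_{ij}.
$$

The supremum runs over families of positive operators in any finite dimension.

**Theorem 3.3** (Optimality of the weights). *Fix any $M$ and $\mathcal P$.*

*(i) Suppose that numbers $y_{ij}=y_{ji}>0$ satisfy*

$$
\operatorname{Err}^\star_{\mathcal P}\le\sum_{i<j}y_{ij}\operatorname{Err}^\star(A_i,A_j) \tag{3.3}
$$

*for all finite-dimensional families with $\operatorname{rank}A_i\le1$. Then some $\theta\in(0,1]^M$ satisfies $w_{ij}(\theta)\le6y_{ij}$ for all $i\ne j$.*

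*(ii) If all $\epsilon_{ij}>0$, then $\frac16\mathcal B(\epsilon)\le\mathcal W(\epsilon)\le4\mathcal B(\epsilon)$.*

*Proof.*

**Step 1: Choosing $\theta$.** On a class with at least two elements, the map

$$
(s_i)_i\mapsto\Big(\tfrac12\min_{j\sim i}(\log y_{ij}+s_j)\Big)_i
$$

is a strict contraction in the maximum norm. Exponentiating its fixed point gives numbers $t_i>0$ with

$$
t_i^2=\min_{j\sim i}y_{ij}t_j. \tag{3.4}
$$

Set $\theta_i=\min(1,12t_i)$. On singleton classes, set $\theta_i=1$.

Let $i\sim j$. Then $t_i^4\le y_{ij}^2t_j^2\le y_{ij}^3t_i$, so

$$
t_i\le y_{ij}. \tag{3.5}
$$

If $\theta_j=12t_j$, then (3.4) gives $\theta_i^2/\theta_j\le12y_{ij}$. If $\theta_j=1$, the same bound follows from $\theta_i^2\le\theta_i\le 12t_i$ and (3.5). By symmetry in $i$ and $j$, we get $w_{ij}(\theta)\le6y_{ij}$ within classes.

For $i\nsim j$, take $A_i=A_j\ne0$ and all other operators zero in (3.3). This shows that $y_{ij}\ge1$. Step 2 proves that

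$$
y_{ij}t_j\ge\tfrac1{64} \tag{3.6}
$$

whenever $i\nsim j$ and the class of $j$ is not a singleton. These two bounds give $1/\theta_j\le6y_{ij}$, and likewise $1/\theta_i\le 6y_{ij}$. Thus (i) follows from (3.6).

**Step 2: A chain of pure states.** Put $i_0=i$ and $i_1=j$. For $k\ge1$, let $i_{k+1}$ attain the minimum in (3.4) for $i_k$. Write

$$
y_k=y_{i_ki_{k+1}},\qquad \tau_k=t_{i_k}\ \ (k\ge1),\qquad \tau_0=\sqrt{y_0\tau_1}.
$$

Then $\tau_k^2=y_k\tau_{k+1}$ for all $k\ge0$. By (3.5), $\tau_{k+1}\le\tau_k$ for $k\ge1$. Since the class is finite, there is a first $m\ge1$ with $\tau_{m+1}=\tau_m$. The indices $i_0,\dots,i_{m+1}$ are then distinct, and $y_m=\tau_m$.

Choose orthogonal vectors $u_0,\dots,u_m$ with $\|u_k\|^2=4^{-k}/\tau_k$, and let $u_{-1}=u_{m+1}=0$. Define

$$
x_k=2^{k/2}(u_{k-1}+u_k),\qquad A_{i_k}=|x_k\rangle\langle x_k|\qquad(0\le k\le m+1),
$$

and set the remaining operators to zero. Telescoping gives

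$$
x_0=\sum_{k=1}^{m+1}(-1)^{k-1}2^{-k/2}x_k.
$$

The squared coefficients sum to less than one, so Cauchy–Schwarz gives $A_{i_0}\le\sum_{k=1}^{m+1}A_{i_k}$. Two different class sums therefore dominate $A_{i_0}$, and

$$
\operatorname{Err}^\star_{\mathcal P}\ge\operatorname{Tr}A_{i_0}=1/\tau_0.
$$

Nonconsecutive vectors $x_k$ are orthogonal. For consecutive ones, the test that projects onto $x_{k+1}$ has error $|\langle x_k,x_{k+1}\rangle|^2/\|x_{k+1}\|^2$. For $k<m$, this is at most

$$
\frac{2^k\|u_k\|^4}{\|u_{k+1}\|^2}=\frac{4\cdot2^{-k}}{y_k}.
$$

For $k=m$, it equals $2^m\|u_m\|^2=2^{-m}/y_m$. The right side of (3.3) is thus at most $8$. Hence $\tau_0\ge1/8$, which is (3.6).

**Step 3: Duality.** The upper bound in (ii) is Theorem 3.1. The function $\mathcal W$ is finite, nondecreasing and positively homogeneous. Taking direct sums shows that it is superadditive, so it is concave.

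At the interior point $\epsilon$ it has a supergradient $y$. Monotonicity gives $y\ge0$. Homogeneity gives

$$
\mathcal W(\epsilon)=\sum_{i<j}y_{ij}\epsilon_{ij},\qquad \mathcal W(\epsilon')\le\sum_{i<j}y_{ij}\epsilon'_{ij}\quad\text{for all }\epsilon'\ge0.
$$

Thus $y_{ij}+\delta$ satisfies (3.3) for each $\delta>0$. Applying (i) and letting $\delta\to0$ yields $\mathcal B(\epsilon)\le6\mathcal W(\epsilon)$. ∎

## 4. Simple Hypotheses and the Nussbaum–Szkoła Constant

**Theorem 4.1.** *For all positive trace-class $A_1,\dots,A_M$ and all $s_{ij}\in(0,1)$,*

$$
\operatorname{Err}^\star(A_1,\dots,A_M)\le3\sum_{i<j}\operatorname{Err}^\star(P^{ij},Q^{ij})\le3\sum_{i<j}\operatorname{Tr}\big[A_i^{1-s_{ij}}A_j^{s_{ij}}\big].
$$

**Remark 4.2** (Comparisons). We keep the ordered spectral refinement used in [2, 3], and our measurement is the sequential measurement of [3] in matrix form. The factor $4$ in [3] comes from applying Gao's union bound [9] to each eigenvector separately. We estimate the total error of each initial segment instead.

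The Chernoff coefficient in [4, Theorem 4] is $4s^s(1-s)^{1-s}$, which is the best obtainable by a termwise bound on $4h$. It is smaller than $3$ for central $s$ and larger than $3$ when $\min(s,1-s)\le0.08$.

*Proof.*

**Step 1: Triangular form.** Truncating the spectral decompositions only deletes terms from the Nussbaum–Szkoła sums. By continuity, we may therefore assume that each $A_i$ has finite rank.

List the positive eigenvalues of all the $A_i$ as $\lambda_1\ge\dots\ge\lambda_n$, with unit eigenvectors $\psi_1,\dots,\psi_n$. Let $\Psi:\mathbb C^n\to\mathcal H$ have these vectors as columns, and write

$$
G=\Psi^\dagger\Psi=\mathbf 1+U+U^\dagger
$$

with $U$ strictly upper triangular. By Lemma 2.3 with $D=\mathbf 1$ and $X=U$, the operator $V=(\mathbf 1+U^\dagger)^{-1}\Psi^\dagger$ is a contraction. Measure with the effects $V^\dagger|m\rangle\langle m|V$, and report the hypothesis from which $\psi_m$ came. The error is at most $\sum_m\lambda_me_m$, where

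$$
e_m=1-|z_m|^2\le2\operatorname{Re}(1-z_m),\qquad z_m=\big[(\mathbf 1+U^\dagger)^{-1}G\big]_{mm}.
$$

We claim that, for every $r\le n$,

$$
\sum_{m\le r}e_m\le3\sum_{v<m\le r}|G_{vm}|^2. \tag{4.1}
$$

**Step 2: A trace inequality.** By triangularity, $z_1,\dots,z_r$ depend only on the leading $r\times r$ submatrices. In this step, $G$ and $U$ denote those submatrices.

Write $\mathbf 1+U^\dagger=R+\mathrm iS$ with $R,S$ Hermitian. Then

$$
R=\frac{\mathbf 1+G}2\ge\frac{\mathbf 1}2,\qquad\operatorname{Tr}R=r,\qquad\|R-\mathbf 1\|_2^2=\|S\|_2^2=\tfrac12\|U\|_2^2.
$$

The Hermitian part of $(R+\mathrm iS)^{-1}$ is $(R+SR^{-1}S)^{-1}$. For $Z>0$ and Hermitian $Y$, expanding $(Z^{-1}-Y)Z(Z^{-1}-Y)\ge0$ gives $Z^{-1}\ge2Y-YZY$. Apply this with $Z=R+SR^{-1}S$ and $Y=\min(\mathbf 1,R^{-1})$, defined by functional calculus. Since $G$, $R$ and $Y$ commute,

$$
\sum_{m\le r}\operatorname{Re}(1-z_m)=\operatorname{Tr}[R-GZ^{-1}]\le\operatorname{Tr}\big[R-G(2Y-RY^2)\big]+\operatorname{Tr}\big[GY^2SR^{-1}S\big]. \tag{4.2}
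$$

An eigenvalue $a$ of $R$ contributes $2(a-1)^2$ to the first trace on the right if $a\le1$, and $(a-1)^2/a$ if $a\ge1$. That trace is therefore at most $2\|R-\mathbf 1\|_2^2$.

Put $\varphi(a)=(2a-1)\min(1,a^{-2})$. In an eigenbasis of $R$, the second trace equals

$$
\frac12\sum_{k,l}\left(\frac{\varphi(a_k)}{a_l}+\frac{\varphi(a_l)}{a_k}\right)|S_{kl}|^2.
$$

We show that $\varphi(a)/b+\varphi(b)/a\le2$ for $a,b\ge\frac12$. Since $0\le\varphi\le\varphi(1)$, replacing an argument larger than $1$ by $1$ cannot decrease the left side. On $[\frac12,1]^2$, the inequality reads

$$
2a^2+2b^2-2ab-a-b\le0.
$$

This quadratic is convex and is nonpositive at the four corners, so the inequality holds. The second trace is thus at most $\|S\|_2^2$.

Altogether, (4.2) is at most $\frac32\|U\|_2^2$, which proves (4.1).

**Step 3: Summation.** Multiply (4.1) by $\lambda_r-\lambda_{r+1}\ge0$, with $\lambda_{n+1}=0$, and sum over $r$:

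$$
\sum_m\lambda_me_m\le3\sum_{v<m}\min(\lambda_v,\lambda_m)|\langle\psi_v,\psi_m\rangle|^2.
$$

Vectors from the same $A_i$ are orthogonal, so the last sum is $\sum_{i<j}\operatorname{Err}^\star(P^{ij},Q^{ij})$. Fact 2.2 gives the Chernoff form. ∎

**Remark 4.3** (Optimality). We do not know the best constant in the first inequality of Theorem 4.1, but it lies in $[2,3]$. Indeed, take the $M$ unit vectors of a regular simplex in dimension $M-1$, as in [4], each with weight one. The error is at least $1$, while the Nussbaum–Szkoła sum is $M/(2(M-1))$.

## 5. Binary Composite Testing

**Theorem 5.1** (Sharp two-class bound). *If $\mathcal P$ has two classes, then*

$$
\operatorname{Err}^\star_{\mathcal P}\le2\mathcal E_\times+2\sqrt{\mathcal E_\times\mathcal E_\circ}.
$$

*For all $a>0$ and $b\ge0$, there is a sequence of two-class families of rank-one operators along which*

$$
\mathcal E_\times\to a,\qquad\mathcal E_\circ\to b,\qquad\operatorname{Err}^\star_{\mathcal P}\to2a+2\sqrt{ab}.
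$$

The proof uses trace relations found by Cheng and Liu [3, Section 4]. We include their short derivation.

**Lemma 5.2** ([3]). *Let $A,B\ge0$ be matrices with $A+B>0$. Put $Z=\frac12(A+B+|A-B|)$ and $e=\operatorname{Err}^\star(A,B)$. Then*

$$
\operatorname{Tr}[AZ^{-1}B]=e,\qquad\operatorname{Tr}[BZ^{-1}AZ^{-1}B]\le e,\qquad\operatorname{Tr}[AZ^{-1}BZ^{-1}A]\le e.
$$

*Proof.* Let $H_\pm=(A-B)_\pm$, so that $A=Z-H_-$ and $B=Z-H_+$. Since $\operatorname{Tr}[H_-Z^{-1}H_+]=0$, expansion proves the identity.

Put $W=Z^{-1}B=\mathbf 1-Z^{-1}H_+$. From $B\le Z$ we get $\operatorname{Tr}[W^\dagger ZW]\le\operatorname{Tr}B$. The same vanishing trace gives $\operatorname{Tr}[W^\dagger H_-W]\ge\operatorname{Tr}H_-$. Subtracting,

$$
\operatorname{Tr}[W^\dagger AW]\le\operatorname{Tr}B-\operatorname{Tr}H_-=e.
$$

The last inequality follows by symmetry. ∎

*Proof of Theorem 5.1.* Let $A$ and $B$ be the two class sums, so that $\operatorname{Err}^\star_{\mathcal P}=\operatorname{Err}^\star(A,B)=e$. By continuity and restriction to the support, we may assume that $\mathcal H$ is finite-dimensional and $A+B>0$.

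Use $\Psi,\Pi_1,\Pi_2$ from the proof of Theorem 3.1. Let $\{T_{ij},T_{ji}\}$ be a projective Helstrom test for $(A_i,A_j)$, with $T_{ji}$ deciding $j$. Let $T$ be the block matrix with these entries and zero diagonal. Put

$$
S=\bigoplus_iA_i^{1/2},\qquad F=\Psi S,\qquad Y=TS.
$$

Then

$$
F^\dagger F=S^2+SY+Y^\dagger S. \tag{5.1}
$$

Split $Y$ into $Y_\circ=\Pi_1Y\Pi_1+\Pi_2Y\Pi_2$ and $Y_\times=Y-Y_\circ$. Their squared Hilbert–Schmidt norms are $\mathcal E_\circ$ and $\mathcal E_\times$.

With $Z$ as in Lemma 5.2, define

$$
H=\Pi_1F^\dagger Z^{-1}F\Pi_2,\qquad L=H+H^\dagger,\qquad\ell=\|LS\|_2.
$$

Since $F\Pi_1F^\dagger=A\le Z$ and $F\Pi_2F^\dagger=B\le Z$, we have $\|L\|=\|H\|\le1$. Lemma 5.2 gives

$$
\operatorname{Tr}[F^\dagger FL]=2e,\qquad\operatorname{Tr}[F^\dagger FL^2]\le2e.
$$

With respect to the two classes, $L$ is off-diagonal, whereas $L^2$ and $S$ are block diagonal. Insert (5.1), apply Cauchy–Schwarz, and use $\|L^2S\|_2\le\ell$:

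$$
\begin{aligned}
e&=\operatorname{Re}\operatorname{Tr}[LSY_\times]\le\ell\sqrt{\mathcal E_\times},\\
2e&\ge\ell^2+2\operatorname{Re}\operatorname{Tr}[L^2SY_\circ]\ge\ell^2-2\ell\sqrt{\mathcal E_\circ}.
\end{aligned}
$$

Together these give $\ell\le2\sqrt{\mathcal E_\times}+2\sqrt{\mathcal E_\circ}$. Substitution into the first line proves the bound.

For sharpness, fix $y\in(0,1]$. Take two regular simplices $(s_{c,k})_{k=1}^m$, $c=1,2$, of unit vectors in mutually orthogonal subspaces. Take a unit vector $u$ orthogonal to both. Let class $c$ consist of the projections onto

$$
\sqrt{y/m}\,u+\sqrt{1-y/m}\,s_{c,k},\qquad1\le k\le m.
$$

Because $\sum_ks_{c,k}=0$, each class sum is $y|u\rangle\langle u|$ plus an operator on the span of its own simplex. Hence $\operatorname{Err}^\star_{\mathcal P}=y$.

The overlaps are $y/m$ across classes and $-(1-y)/(m-1)$ within classes. Two unit vectors with overlap $g$ have binary error $1-\sqrt{1-|g|^2}$. As $m\to\infty$,

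$$
\mathcal E_\times\to\frac{y^2}2,\qquad\mathcal E_\circ\to\frac{(1-y)^2}2,\qquad2\mathcal E_\times+2\sqrt{\mathcal E_\times\mathcal E_\circ}\to y.
$$

Varying $y$ and rescaling the operators produces every pair $(a,b)$. ∎

## 6. Many-Copy Asymptotics

Let $C(\rho,\sigma)=\sup_{0<\alpha<1}\left(-\log\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]\right)$ be the Chernoff distance. A *walk* is an infinite sequence $i_0,i_1,\dots$ of indices in which consecutive entries differ.

**Theorem 6.1** (Chernoff bound for classes). *Let $(p_i,\rho_i)_{i=1}^M$ be an ensemble on a separable Hilbert space. Choose finite symmetric rates $0\le r_{ij}\le C(\rho_i,\rho_j)$, and set*

$$
E=\inf_{\text{walks with }i_0\nsim i_1}\ \sum_{k=1}^\infty2^{-k}r_{i_{k-1}i_k}.
$$

*Then, for every $n$,*

$$
\operatorname{Err}^\star_{\mathcal P}(p_1\rho_1^{\otimes n},\dots,p_M\rho_M^{\otimes n})\le4(M-1)e^{-nE},
$$

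*and*

$$
E\ge\tfrac12\Big(\min_{i\nsim j}r_{ij}+\min_{i\ne j}r_{ij}\Big). \tag{6.1}
$$

For singleton classes, $E=\min_{i\ne j}r_{ij}$, and we recover the many-copy bound of [3].

*Proof.* Inequality (6.1) follows by separating the first step of the walk from the others.

Let $v_j$ be the infimum of the same series over all walks starting at $j$, with no condition on the first step. Alternating between two indices, or prepending one step to a walk, shows that

$$
v_j\le r_{ij}\quad\text{and}\quad2v_i\le r_{ij}+v_j\quad(i\ne j),\qquad\quad 2E\le r_{ij}+v_j\quad(i\nsim j).
$$

Put $t_j=\max(E-v_j,0)$ and $\theta_j=e^{-nt_j}$. We check that $w_{ij}(\theta)e^{-nr_{ij}}\le e^{-nE}$ for each pair, labelled so that $t_i\le t_j$.

- If $t_j=0$, then $w_{ij}(\theta)\le1$ and $r_{ij}\ge v_j\ge E$.
- If $t_j>0$ and $i\nsim j$, then $r_{ij}-t_j=r_{ij}+v_j-E\ge E$.
- If $t_j>0$ and $i\sim j$, then $r_{ij}+2t_i-t_j\ge E+r_{ij}+v_j-2v_i\ge E$.

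Fact 2.2 gives $h(p_i\rho_i^{\otimes n},p_j\rho_j^{\otimes n})\le(p_i+p_j)e^{-nr_{ij}}$. Theorem 3.1 and $\sum_{i<j}(p_i+p_j)=M-1$ finish the proof. ∎

The exponent (6.1) cannot be improved uniformly over finite i.i.d. ensembles. The example below discretizes phase averaging, a mechanism known from hypothesis testing with group symmetry [10].

**Proposition 6.2** (Optimality of the exponent). *Let $0\le r\le r_\times<\infty$ and $\delta>0$. There are finitely many finite-dimensional states $\rho_0,\dots,\rho_m$ such that*

$$
C(\rho_0,\rho_k)\ge r_\times-\delta,\qquad C(\rho_k,\rho_l)\ge r\qquad(k,l\ge1,\ k\ne l),
$$

*and such that, for the classes $\{0\}$ and $\{1,\dots,m\}$, all priors, and all $n$,*

$$
\operatorname{Err}^\star_{\mathcal P}(p_0\rho_0^{\otimes n},\dots,p_m\rho_m^{\otimes n})\ge\Big(\min_ip_i\Big)\,e^{-n\left(\frac{r+r_\times}2+\delta\right)}.
$$

*Proof.* Put $b=e^{-r}$ and $\varepsilon=e^{-(r_\times-r)/2}$. For $0<\eta<\frac12$, define the qubit states

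$$
\psi_\phi=\sqrt\varepsilon\,|0\rangle+\sqrt{1-\varepsilon}\,e^{\mathrm i\phi}|1\rangle,\qquad\sigma_\phi=(1-\eta)|\psi_\phi\rangle\langle\psi_\phi|+\eta\big(\mathbf 1-|\psi_\phi\rangle\langle\psi_\phi|\big).
$$

Adjoin orthonormal vectors $f_0,\dots,f_m$, and let

$$
\rho_0=b\varepsilon|0\rangle\langle0|\oplus(1-b\varepsilon)|f_0\rangle\langle f_0|,\qquad\rho_k=b\,\sigma_{2\pi k/m}\oplus(1-b)|f_k\rangle\langle f_k|.
$$

For distinct $k,l\ge1$,

$$
\operatorname{Tr}[\rho_k^\alpha\rho_l^{1-\alpha}]\le b,\qquad\operatorname{Tr}[\rho_0^\alpha\rho_k^{1-\alpha}]\le b\varepsilon^\alpha(\varepsilon+\eta^{1-\alpha}).
$$

Choose $\alpha$ close to $1$ and then $\eta$ small, so that the last expression is at most $e^\delta b\varepsilon^2=e^{-r_\times+\delta}$ and $1-\eta\ge e^{-\delta/2}$. This gives the stated Chernoff distances for every $m$.

Since $\sigma_\phi\ge\eta\mathbf 1$, uniform continuity lets us choose $m$ so that every $\phi$ admits a $k$ with $\sigma_\phi\le e^{\delta/2}\sigma_{2\pi k/m}$. Phase averaging removes all matrix elements between $|0\rangle^{\otimes n}$ and its orthogonal complement. Hence

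$$
\varepsilon^n|0\rangle\langle0|^{\otimes n}\le\int_0^{2\pi}|\psi_\phi\rangle\langle\psi_\phi|^{\otimes n}\,\frac{d\phi}{2\pi}\le e^{n\delta}\sum_{k=1}^m\sigma_{2\pi k/m}^{\otimes n}.
$$

Both weighted class sums therefore dominate $(\min_ip_i)\,e^{-n\delta}(b\varepsilon)^n|0\rangle\langle0|^{\otimes n}$. The error is at least the trace of this operator, and $b\varepsilon=e^{-(r+r_\times)/2}$. ∎

**Remark 6.3** (Scope). The number of states in Proposition 6.2 depends on $\delta$. We do not claim that Theorem 6.1 is optimal for i.i.d. ensembles of a fixed size. Our optimality statements concern what the binary errors or Chernoff distances alone can guarantee. Bounds that use other information, such as fidelities, can be better for particular states.
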